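# LIMITS TO THE CONSISTENCY OF THE MAXIMUM PRODUCT OF SPACINGS METHOD IN NONCOMPACT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We first construct a one-parameter exponential family, with a bounded measurable sufficient statistic, in which maximum likelihood (ML) is consistent and efficient while the maximum product of spacings (MPS) estimator diverges almost surely at every parameter value. This disproves Theorem 2.2 of Shao (2001). That theorem becomes true if every weak limit of the model at infinity has Kullback-Leibler divergence greater than Euler's constant from the true distribution, and this threshold is exact. We then consider general models. Over models covered by finitely many total variation balls of radius $\eta$, the worst limiting error of asymptotic MPS estimators of a continuous distribution is asymptotic to $(\eta/2)^{1/4}$ as $\eta\to0$. Finally, under a condition weaker than uniform integrability of the densities, strong consistency of all asymptotic ML estimators implies that of all asymptotic MPS estimators.

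*Key words and phrases:* Euler's constant, exponential family, inconsistency, maximum likelihood, spacings, total variation distance, Wald's conditions.

## 1. Introduction

The maximum product of spacings (MPS) method of Cheng and Amin (1983) and Ranneby (1984) replaces the likelihood by a criterion that is bounded above. Let $X_1,X_2,\ldots$ be i.i.d. with law $P_0=P_{\theta_0}$, a member of a model $\{P_\theta:\theta\in\Theta\}$ on $\mathbf R$, and suppose that its cdf $F_0$ is continuous. Put $N=n+1$. The first $n$ observations cut the line into the intervals $I_j=(X_{j-1:n},X_{j:n}]$, $1\le j\le N$, where $X_{0:n}=-\infty$ and $X_{N:n}=\infty$. An MPS estimator maximizes $\prod_jP_\theta(I_j)$, or equivalently $S_n(P_\theta)$, where

$$S_n(Q)=\frac1N\sum_{j=1}^N\log\frac{Q(I_j)}{P_0(I_j)}.\tag{1.1}$$

As in Shao (2001), $\hat\theta_n$ is an *asymptotic MPS estimator* if

$$\liminf_{n\to\infty}S_n(P_{\hat\theta_n})\ge0\quad\text{a.s.}\tag{1.2}$$

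This includes every *near-maximizer*, by which we mean an estimator with $S_n(P_{\hat\theta_n})\ge\sup_\theta S_n(P_\theta)-o(1)$ a.s. When there are densities $f_\theta$, an *asymptotic ML estimator* is defined by (1.2) with $L_n(\theta)=n^{-1}\sum_i\log[f_\theta(X_i)/f_{\theta_0}(X_i)]$ in place of $S_n(P_\theta)$.

A principal argument for the MPS method is that it needs less regularity than ML. It is consistent, for instance, in the example of Ferguson (1982). General theorems were given by Ranneby (1984), Ekström (1998) and Shao and Hahn (1999). Shao (2001) dispensed with domination conditions altogether. His Theorem 2.1* gives consistency in every model that is compact in total variation. His Theorem 2.2 asserts strong consistency of all asymptotic MPS estimators under the following two conditions, which are weaker than those of Wald (1949).

**(H)** $\Theta$ is closed in $\mathbf R^d$, each $P_\theta$ has a Lebesgue density $f_\theta$, and $\theta\mapsto f_\theta$ is one-to-one and continuous as a map into $L^1$.

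**(V)** For almost every $x$, $f_\theta(x)\to0$ as $|\theta|\to\infty$.

Later work has treated multivariate data (Ranneby, Jammalamadaka and Teterukovskiy (2005)) and spacings of growing order (Ekström, Mirakhmedov and Jammalamadaka (2020)); Ekström (2008) gives a survey. We know of no earlier example in which the MPS method fails under Wald's conditions.

Section 2 gives such an example, so (H) and (V) do not suffice, and finds the sharp condition that must be added. Section 3 determines how the theorem for compact models degrades when compactness is relaxed. It also shows that, once the kind of concentration used in our example is excluded, consistency of all asymptotic ML estimators carries over to the MPS method. All proofs are collected in the Appendix.

Several ingredients are borrowed. Euler's constant enters through the limit of the mean log spacing (Darling (1953), Shao and Hahn (1995)). Placing in a model a long list of densities, one of which tracks any given sample, is the device used by Barron, Schervish and Wasserman (1999) for posterior inconsistency. The optimization in Lemma A.1 is the water-filling problem of information theory (e.g., Goldsmith and Varaiya (1997)). Theorem 3.2 uses an elementary form of Young measures (Ball (1989)). Its proof exploits the failure of ML for oscillating densities, of which Bariletto, Flores and Walker (2025) give a concrete instance.

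## 2. The MPS Method When the Parameter Can Escape to Infinity

For a finite measure $\mu$, let $\mu'$ be the $P_0$-density of its absolutely continuous part with respect to $P_0$, and let $gP_0$ be the measure with $P_0$-density $g$. The Kullback-Leibler divergence is $K(P_0,Q)=-\int\log Q'\,dP_0$, and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Weak convergence is understood on the compact line $[-\infty,\infty]$. Euler's constant is $\gamma=0.5772\ldots$.

**Theorem 2.1.** *Let $\mathcal C$ be a nonempty, convex, weakly closed set of probability measures on $[0,1]$. There is a Borel function $T:[0,1]\to(-1,1)$ such that the exponential family*

$$f_\theta(x)=\exp\{\theta T(x)-\Lambda(\theta)\},\qquad 0\le x\le1,\quad\theta\in\mathbf R,$$

*has the following properties at every $\theta_0$, where $\kappa=\min_{Q\in\mathcal C}K(P_0,Q)$.*

(1) *Conditions* (H) *and* (V) *hold, as do the assumptions of Wald (1949). The MLE exists and is asymptotically efficient, and every asymptotic ML estimator is strongly consistent.*

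(2) *The set of weak limit points of $P_\theta$ as $|\theta|\to\infty$ is $\mathcal C$, and $\sup_\theta S_n(P_\theta)\to\max(0,\gamma-\kappa)$ a.s.*

(3) *All asymptotic MPS estimators are strongly consistent if and only if $\kappa>\gamma$. If $\kappa<\gamma$ and $\hat\theta_n$ is any near-maximizer, then almost surely $|\hat\theta_n|\to\infty$ and every weak limit point of $P_{\hat\theta_n}$ minimizes $K(P_0,\cdot)$ over $\mathcal C$.*

(4) *If $P_0\notin\mathcal C$, then almost surely the product of spacings attains its maximum for all large $n$.*

**Remark 2.1.** Take $\mathcal C=\{Q:Q(\{1\})\ge\alpha\}$ with $0<\alpha<1-e^{-\gamma}=0.4385\ldots$. By Jensen's inequality $\kappa=-\log(1-\alpha)<\gamma$, and the only minimizer is $(1-\alpha)P_0+\alpha\delta_1$. Thus, for *every* $\theta_0$, almost surely the exact MPS estimator exists for large $n$, diverges, and satisfies

$$P_{\hat\theta_n}\to(1-\alpha)P_{\theta_0}+\alpha\delta_1\quad\text{weakly}.$$

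The estimated distribution can therefore misplace 43 percent of the mass.

**Remark 2.2.** The proof of Theorem 2.2 in Shao (2001) takes a closed set on which $f_{\hat\theta_n}\to0$ uniformly. It then selects finitely many components of the complement that carry most of the mass of $P_{\hat\theta_n}$ for all large $n$. No such selection need exist, because the mass can keep moving to new components. Smoothness does not help: the Appendix also gives a family with $\Theta=[0,\infty)$, positive and jointly $C^\infty$ on $\Theta\times[0,1]$, that satisfies (H), (V) and (2)-(4).

The corrected theorem allows the densities to have nonzero limits at infinity. For $g>0$ and $s\ge0$ define

$$\psi(g,s)=\log g+\int_0^v\frac{1-e^{-t}}t\,dt,\qquad\text{where } v\ge0\text{ solves } v-1+e^{-v}=\frac sg,\tag{2.1}$$

and put $\psi(0,s)=\log s+\gamma$. Call $(g,s)$ a *boundary pair* if there is a sequence $|\theta_k|\to\infty$ such that $f_{\theta_k}/f_{\theta_0}\to g$ in $P_0$-probability, $P_{\theta_k}\to Q$ weakly, and $s=Q'-g$. We shall see that $s\ge0$. It is the density of the mass that disappears from the densities but reappears in the weak limit.

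**Theorem 2.2.** (1) *Assume* (H), *and suppose that every sequence $|\theta_k|\to\infty$ has a subsequence along which $f_{\theta_k}/f_{\theta_0}$ converges in $P_0$-probability. If*

$$\int\psi(g,s)\,dP_0<0\quad\text{for every boundary pair }(g,s),\tag{2.2}$$

*then every asymptotic MPS estimator is strongly consistent. Under* (V), *condition* (2.2) *says that $K(P_0,Q)>\gamma$ for every weak limit point $Q$ of $P_\theta$ as $|\theta|\to\infty$.*

(2) *Let $P_0$ be uniform on $[0,1]$. Let $g>0$ and $s\ge0$ be continuous on $[0,1]$, with $\int(g+s)\,dx=1$ and $\int s\,dx>0$. There is a model $\{P_0,P_1,P_2,\ldots\}$ satisfying* (H), *with $f_k\ge g$ for $k\ge1$, $f_k\to g$ pointwise and $P_k\to(g+s)P_0$ weakly, in which the following hold under $P_0$. Every asymptotic ML estimator is eventually $0$ a.s. If $\int\psi(g,s)\,dx\ge0$, some asymptotic MPS estimator tends to infinity a.s. If $\int\psi(g,s)\,dx>0$, every near-maximizer does so.*

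**Remark 2.3.** Under Wald-type domination, the quantity that matters for ML is $\int\log g\,dP_0$, since the observations miss the narrow peaks that produce $s$. The spacings register these peaks, and register them most strongly when they fall in the shortest intervals $I_j$. This is why $\log(g+s)\le\psi(g,s)\le\log(g+s)+\gamma$, with equality on the right when $g=0$.

## 3. The MPS Method in General Models

We now drop the Euclidean parameter space. Both results of this section rest on the inequality that underlies Theorem 2.2.

### 3.1. Models that are nearly compact

Consider all models on $\mathbf R$ that can be covered by finitely many closed $d_{TV}$-balls of radius $\eta$, centered at arbitrary probability measures. No dominating measure is assumed. Let $\Delta(\eta)$ be the smallest number such that

$$\limsup_{n\to\infty}d_{TV}(P_{\hat\theta_n},P_0)\le\Delta(\eta)\quad\text{a.s.}$$

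for every such model, every member $P_0$ with a continuous cdf, and every asymptotic MPS estimator.

**Theorem 3.1.** *For all $\eta>0$, $\Delta(\eta)\le\eta+2(\eta/2)^{1/4}$. As $\eta\to0$,*

$$\Delta(\eta)=(1+o(1))\,(\eta/2)^{1/4}.$$

*The asymptotic lower bound holds already for near-maximizers, with error measured in Kolmogorov distance, in countable models where every asymptotic ML estimator is eventually equal to the true parameter.*

**Remark 3.1.** A compact model has a finite cover for every $\eta$, so Theorem 2.1* of Shao (2001) follows. That theorem is nevertheless quite unstable. Minimum distance selection among the centers of the balls (Yatracos (1985)) has limiting error $O(\eta)$, while the MPS error can be of order $\eta^{1/4}$.

### 3.2. Comparison with maximum likelihood

In our examples, mass carried by sets of vanishing probability spreads out again in the weak limit. The following condition excludes this.

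**(R)** For all $\theta_k\in\Theta$ and all Borel sets $B_k$ with $P_0(B_k)\to0$, every weak limit point of the measures $P_{\theta_k}(\,\cdot\cap B_k)$ is singular with respect to $P_0$. The zero measure counts as singular.

**Theorem 3.2.** *Let $\{f_\theta\}$ be Lebesgue densities indexed by an arbitrary metric space $(\Theta,d)$, and assume* (R). *If every asymptotic ML estimator is strongly consistent at $\theta_0$, then so is every asymptotic MPS estimator.*

No compactness or continuity in $\theta$ is required. The hypothesis concerns all asymptotic ML estimators, so it is stronger than consistency of the exact MLE. It is what Wald's argument establishes. Theorem 2.1 shows that (R) cannot be omitted.

**Remark 3.2.** Condition (R) holds if every sequence of densities in the model has a subsequence that is uniformly integrable on each compact subset of some open set $U$ with $P_0(U)=1$. Indeed, let $C\subset U\cap\{f_{\theta_0}>0\}$ be compact. Choose an open $V\supset C$, with compact closure in $U$, such that $V\setminus C$ has small Lebesgue measure. The Lebesgue measure of $B_k\cap C$ tends to zero, so $\limsup P_{\theta_k}(B_k\cap V)$ is small. Hence weak limit points give no mass to $C$. This covers uniformly bounded densities. It also covers unimodal densities, since $f(x)\le1/|x-x_0|$ when $x_0$ is a mode.

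**Remark 3.3.** Shao's Theorem 2.2 is true if (R) is added to (H) and (V). Given $|\theta_k|\to\infty$, apply (R) to $B_k=\{f_{\theta_k}>\epsilon_kf_{\theta_0}\}$ with $\epsilon_k\to0$ slowly enough. Since $P_{\theta_k}(B_k^c)\le\epsilon_k$, every weak limit $Q$ is singular. Thus $K(P_0,Q)=\infty$, and Theorem 2.2(1) applies.

## Appendix A. Proofs of Theorems 2.1, 2.2, 3.1 and 3.2

We begin with four lemmas. Write $\xi_j=NP_0(I_j)$ and $x_j=j/N$, and let $\xi$ be a standard exponential variable, so that $E\log\xi=-\gamma$. For $g,\lambda,t>0$ put

$$\phi(g,\lambda,t)=\max_{z\ge0}\{\log(g+z/t)-\lambda z\}=\log g+\beta(\lambda gt),\tag{A.1}$$

where $\beta(y)=(y-1-\log y)1\{y<1\}$. The maximum is attained at $z=(1/\lambda-gt)_+$. Since $y\beta'(y)\in[-1,0]$, the function $\phi$ is 1-Lipschitz in each of $\log g$, $\log\lambda$ and $\log t$.

**Lemma A.1.** *The function $\psi:[0,\infty)^2\to[-\infty,\infty)$ is continuous, concave and nondecreasing in each argument, and $\log(g+s)\le\psi(g,s)\le\log(g+s)+\gamma$. For $g>0$,*

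$$\psi(g,s)=\inf_{\lambda>0}\{E\phi(g,\lambda,\xi)+\lambda s\},\tag{A.2}$$

$$\psi(g,s)-\log g\le\sqrt{2s/g},\tag{A.3}$$

*and the ratio of the two sides of* (A.3) *tends to one as $s/g\downarrow0$.*

**Proof.** We claim that $\psi(g,s)$ is the maximum of $E\log(g+Z/\xi)$ over functions $Z=Z(\xi)\ge0$ with $EZ\le s$. For $g=0$ this is Jensen's inequality. For $s=0<g$ it is trivial, and (A.2) follows on letting $\lambda\to\infty$.

Let $g,s>0$. By (A.1), $E\log(g+Z/\xi)\le E\phi(g,\lambda,\xi)+\lambda s$ for every admissible $Z$ and every $\lambda$. Equality holds for $\lambda=1/(gv)$ and $Z=g(v-\xi)_+$, because then $EZ=g(v-1+e^{-v})=s$. The common value is $\log g+E\log^+(v/\xi)$, which equals (2.1). This proves the claim and (A.2).

Concavity and monotonicity follow from the claim. The choice $Z=s\xi$ gives the lower bound $\log(g+s)$, and $E\log(g\xi+Z)\le\log(g+s)$ gives the upper bound. These bounds give continuity at the origin. If $g\to0$ while $s$ tends to a positive limit, then $v\to\infty$, $gv-s\to0$ and $E\log^+(v/\xi)-\log v\to\gamma$. This gives continuity on the rest of the axis $g=0$.

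Finally, as a function of $u=s/g$, the integral in (2.1) has derivative $1/v$. Since $u\le v^2/2$, and $u\sim v^2/2$ as $u\to0$, integration gives the assertions about (A.3). ∎

The next lemma is a strong law of a familiar kind (cf. Shao and Hahn (1995)).

**Lemma A.2.** *Let $H$ be a function on $[0,1]\times(0,\infty)$ such that $H(\cdot,1)$ is bounded, $|H(x,t)-H(x,u)|\le C|\log(t/u)|$, and $EH(x,\xi)$ is continuous in $x$. Then $N^{-1}\sum_jH(x_j,\xi_j)\to\int_0^1EH(x,\xi)\,dx$ a.s.*

**Proof.** For each $n$, the vector $(\xi_j)$ has the law of $(E_j/\bar E)$, where $E_1,\ldots,E_N$ are independent standard exponentials with average $\bar E$. Replacing $E_j/\bar E$ by $E_j$ changes the average of $H$ by at most $C|\log\bar E|$. The variables $H(x_j,E_j)$ are independent with uniformly bounded fourth moments. Hence $N^{-1}\sum_jH(x_j,\xi_j)$ differs from the Riemann sum $N^{-1}\sum_jEH(x_j,\xi)$ by more than a given $\epsilon$ with probability $O(N^{-2})$. The Borel-Cantelli lemma completes the proof. ∎

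The main inequality holds on a single event, so it applies to measures chosen after seeing the data.

**Lemma A.3.** *There is an event $\Omega_0$ of probability one on which the following holds. Let $n_k\to\infty$ and let $Q_k\le gP_0+\sigma_k$, where $0\le g\in L^1(P_0)$ and the finite measures $\sigma_k$ converge weakly to $\sigma$. Then*

$$\limsup_kS_{n_k}(Q_k)\le\int\psi(g,\sigma')\,dP_0.$$

**Proof.** The map $F_0:[-\infty,\infty]\to[0,1]$ is continuous. It is one-to-one outside the preimage of a countable set, and this preimage is $P_0$-null. Taking images under $F_0$ therefore preserves weak convergence and Lebesgue decompositions and, almost surely, the masses that all measures give to the $I_j$. So assume that $P_0$ is uniform on $[0,1]$, with $0\in I_1$.

Let $\Omega_0$ be the event that the observations are distinct, that $\max_j\sup_{x\in I_j}|x-x_j|\to0$, and that the conclusion of Lemma A.2 holds for $H(x,t)=\phi(h(x),\lambda(x),t)$ for all positive continuous $h$ and $\lambda$. By the Lipschitz property of $\phi$, it suffices to check a countable dense set of pairs $(\log h,\log\lambda)$. Hence $\Omega_0$ has probability one.

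Fix such $h$ and $\lambda$. Put $\tau_k=\sigma_k+(g-h)_+P_0$, and let $\tau$ be its weak limit. Then $Q_k\le hP_0+\tau_k$. With $n=n_k$, (A.1) gives, uniformly in $j$,

$$\log\frac{Q_k(I_j)}{P_0(I_j)}\le\log\Big(h(x_j)+\frac{N\tau_k(I_j)}{\xi_j}\Big)+o(1)\le\phi(h(x_j),\lambda(x_j),\xi_j)+N\lambda(x_j)\tau_k(I_j)+o(1).$$

Averaging over $j$ yields

$$\limsup_kS_{n_k}(Q_k)\le\int E\phi(h(x),\lambda(x),\xi)\,dx+\int\lambda\,d\tau.\tag{A.4}$$

A Borel function $\lambda$ with finitely many positive values is a $(P_0+\tau)$-a.e. limit of continuous functions with the same bounds. Thus (A.4) holds for it too.

Enumerate the positive rationals. On a Lebesgue null set carrying the singular part of $\tau$, take $\lambda=1/M$. Elsewhere let $\lambda(x)$ minimize $E\phi(h(x),\lambda,\xi)+\lambda\tau'(x)$ among the first $M$ rationals. As $M\to\infty$, (A.2) and monotone convergence give

$$\limsup_kS_{n_k}(Q_k)\le\int\psi\big(h,\sigma'+(g-h)_+\big)\,dx.$$

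Now take $h=h_m$ with $\sum_m\|h_m-g\|_1<\infty$. The integrands converge a.e. to $\psi(g,\sigma')$. They are bounded above by the integrable function $\gamma+\sigma'+g+\sum_m|h_m-g|$, so Fatou's lemma finishes the proof. ∎

We record a consequence. Suppose that $Q_k$ are probability measures, $Q_k'\to g$ in $P_0$-probability, and $Q_k\to Q$ weakly. Then $g$ is integrable and $Q_k'\wedge g\to g$ in $L^1(P_0)$. The nonnegative measures $\sigma_k=Q_k-(Q'_k\wedge g)P_0$ therefore converge weakly to $Q-gP_0$. Hence $Q'\ge g$ and, on $\Omega_0$,

$$\limsup_kS_{n_k}(Q_k)\le\int\psi(g,Q'-g)\,dP_0.\tag{A.5}$$

The right side is $-K(P_0,Q)$ if $Q_k\to Q$ in total variation. It is $\gamma-K(P_0,Q)$ if $g=0$.

For the constructions we use the Wasserstein distance $W(R,Q)=\int_0^1|F_R-F_Q|\,dx$ between probability measures on $[0,1]$. It metrizes weak convergence, is jointly convex, and is at most $d_{TV}$. Moving each unit of mass by at most $\delta$ changes a measure by at most $\delta$ in this distance.

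**Lemma A.4.** *Let $\mathcal C$ be as in Theorem 2.1 and let $0<r_m\to0$. The positive integers can be split into consecutive finite nonempty blocks $D_2,D_3,\ldots$, and each $k\in D_m$ can be assigned a probability vector $w_k$ on the $m^4$ equal cells of $[0,1]$, so that any absolutely continuous laws $R_k$ with cell masses $w_k$ have these properties.*

(a) *$W(R_k,\mathcal C)\to0$, and every member of $\mathcal C$ is a weak limit point of $(R_k)$.*

(b) *If $W(R,\mathcal C)\le r_m$ and $[0,1]$ is partitioned into intervals $I_j$ of length at least $3m^{-4}$, then for some $k\in D_m$ we have $R_k(I_j)\ge(1-1/m)R(I_j)$ for all $j$.*

*Moreover, one can successively choose disjoint sets $A_1^+,A_1^-,A_2^+,A_2^-,\ldots$ such that the uniform laws on $A_k^+$ and $A_k^-$ both have cell masses $w_k$. Given the earlier sets, their common Lebesgue measure $a_k$ can be any sufficiently small positive number.*

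**Proof.** Round each coordinate of a probability vector $\mu$ on the $m^4$ cells up to a multiple of $m^{-5}$, and renormalize. The result $w$ satisfies $w\ge(1-1/m)\mu$, and only finitely many vectors arise. Let $D_m$ index those whose histograms lie within $W$-distance $r_m+4/m$ of $\mathcal C$. This gives the first part of (a).

In the setting of (b), each $x\in I_j$ is within $3m^{-4}$ of all points of some cell contained in $I_j$. Move the mass of $R$ at $x$ to the leftmost such cell. This produces a vector $\mu$ whose histogram gives mass $R(I_j)$ to each $I_j$. The histogram of the rounded vector $w$ is within $3m^{-4}+1/m\le4/m$ of $R$. Hence $w=w_k$ for some $k\in D_m$. Every cell charged by $w$ lies in a single $I_j$, so (b) follows, and $W(R_k,R)\le5/m$. Taking $R\in\mathcal C$ and the trivial partition shows that $D_m$ is nonempty and completes (a).

For the last assertion we use closed nowhere dense sets. Finitely many such sets leave two disjoint open intervals free in each cell. An interval contains a closed nowhere dense set of any prescribed measure less than its length, so the construction can always be continued. ∎

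**Proof of Theorem 2.1.** Apply Lemma A.4 with $r_m=m^{-1/3}$. Put $t_k=k/(k+1)$ for $k\ge0$, and $\epsilon_k=1/m$ for $k\in D_m$. Start with $a_1\le1/8$. Given $a_k$, choose first $\vartheta_k\ge k$ and then $a_{k+1}\le a_k/2$ so that

$$e^{\vartheta_kt_{k-1}}\le\tfrac12\epsilon_ka_ke^{\vartheta_kt_k},\qquad 2a_{k+1}e^{\vartheta_k}\le\tfrac12\epsilon_ka_k.$$

Define $T=\pm t_k$ on $A_k^\pm$ and $T=0$ elsewhere. Let $R_k$ be uniform on $A_k^+$. The two inequalities bound the integrals of $e^{\vartheta_kT}$ over $\{T<t_k\}$ and $\{T>t_k\}$, each by $\epsilon_k/2$ times its integral over $A_k^+$. Thus

$$P_{\vartheta_k}\ge(1-1/m)R_k,\qquad k\in D_m.\tag{A.6}$$

*Part (1).* Since $T$ is bounded and not a.e. constant, (H) holds and each $\log f_\theta$ is bounded. Every $x$ has $T(x)<t_k$ for some $k$, so $f_\theta(x)\le e^{\theta(T(x)-t_k)}/a_k\to0$ as $\theta\to\infty$. The case $\theta\to-\infty$ is symmetric, and (V) follows.

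Of Wald's assumptions, only the integrability of $\log^+\sup_\theta f_\theta$ is not now immediate. Each $f_\theta$ is constant on the level sets of $T$. It is therefore at most $1/a_k$ on $A_k^\pm$ and at most $2$ on $\{T=0\}$. Since $a_k\le2^{-k-2}$, we have $\sum_ka_k\log(1/a_k)<\infty$, as required.

The MLE solves $\Lambda'(\theta)=n^{-1}\sum_iT(X_i)$, and $\Lambda'$ is a diffeomorphism of $\mathbf R$ onto $(-1,1)$. So the MLE exists, and it is efficient by the delta method. The function $L_n$ is concave, vanishes at $\theta_0$, and has negative a.s. limits at $\theta_0\pm\delta$ for each $\delta>0$. Hence every asymptotic ML estimator is strongly consistent.

*Parts (2) and (3).* For each $k$, $P_\theta(T\le t_k)\to0$ as $\theta\to\infty$. Up to a vanishing error in total variation, $P_\theta$ is then a mixture of the $R_l$ with $l>k$. Lemma A.4(a) and the convexity of $\mathcal C$ give $W(P_\theta,\mathcal C)\to0$. The same holds as $\theta\to-\infty$. By (A.6) and Lemma A.4(a), every member of $\mathcal C$ is a limit point.

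The minimum $\kappa$ is attained at some $Q\in\mathcal C$, by weak lower semicontinuity of $K$. Partition $[0,1]$ into consecutive intervals $J_1,\ldots,J_N$ of $P_0$-probability $1/N$. Let $R$ spread the mass $Q(J_j)$ uniformly over $I_j\cap[0,1]$. Since $f_{\theta_0}$ is bounded below, the Dvoretzky-Kiefer-Wolfowitz inequality gives $W(R,Q)=O(\sqrt{\log n/n})$ a.s. Since $f_{\theta_0}$ is bounded above, the probability that some $I_j\cap[0,1]$ is shorter than $3n^{-4}$ is $O(n^{-2})$. Almost surely, then, Lemma A.4(b) applies with $m=n$ for all large $n$.

By Jensen's inequality on each $J_j$ and Lemma A.2,

$$S_n(R)=\frac1N\sum_j\log\{NQ(J_j)\}-\frac1N\sum_j\log\xi_j\ge-\kappa+\gamma+o(1)\quad\text{a.s.}$$

Let $\tilde\theta_n$ maximize $S_n(P_\theta)$ over $\{\vartheta_k:k\in D_n\}$. By (A.6),

$$\tilde\theta_n\to\infty,\qquad\liminf_nS_n(P_{\tilde\theta_n})\ge\gamma-\kappa\quad\text{a.s.}\tag{A.7}$$

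For the converse, work on $\Omega_0$. Every subsequence of a sequence $\theta_n$ has a further subsequence of one of two kinds. Either $\theta_n\to\theta\in\mathbf R$, and (A.5) gives $\limsup S_n(P_{\theta_n})\le-K(P_0,P_\theta)$. Or $|\theta_n|\to\infty$ and $P_{\theta_n}\to Q^*\in\mathcal C$, and (A.5) gives $\limsup S_n(P_{\theta_n})\le\gamma-K(P_0,Q^*)$. Together with (A.7) and $S_n(P_0)=0$, this proves (2).

If $\kappa>\gamma$, only the first kind with $\theta=\theta_0$ is compatible with (1.2). If $\kappa\le\gamma$, then $\tilde\theta_n$ is an inconsistent asymptotic MPS estimator. If $\kappa<\gamma$, a near-maximizer has $S_n\to\gamma-\kappa>0$, which allows only the second kind with $K(P_0,Q^*)=\kappa$. This proves (3).

*Part (4).* Almost surely, the laws on $[0,1]$ that give mass $1/N$ to every $I_j$ approach $P_0$ uniformly in $W$. Fix $n$ so large that all of them are at distance at least $W(P_0,\mathcal C)/2>0$ from $\mathcal C$, and let $\pi$ be one of them. The function $\Gamma(Q)=\{\prod_jQ(I_j)\}^{1/N}$ is concave and at most $1/N$, with equality only when all $Q(I_j)=1/N$. Because $W(P_\theta,\mathcal C)\to0$, it follows that

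$$\Gamma^*=\limsup_{|\theta|\to\infty}\Gamma(P_\theta)<1/N.$$

Keep $n$ fixed and let $m$ be large. Choose $\theta$ with $W(P_\theta,\mathcal C)\le r_m/2$ and $\Gamma(P_\theta)\ge\Gamma^*-1/m$. Apply Lemma A.4(b) and (A.6) to $R=(1-r_m/2)P_\theta+(r_m/2)\pi$. For some $k\in D_m$,

$$\Gamma(P_{\vartheta_k})\ge(1-2/m)\Gamma(R)\ge\Gamma^*+\frac{r_m}2\Big(\frac1N-\Gamma^*\Big)-\frac3m>\Gamma^*.$$

The continuous function $\theta\mapsto\Gamma(P_\theta)$ therefore attains its maximum. ∎

**The smooth family of Remark 2.2.** In Lemma A.4, again with $r_m=m^{-1/3}$, let $R_k$ have a $C^\infty$ density $\rho_k$ vanishing outside a set of measure $2^{-k-2}$. Put $\rho_0=\rho_1$. Let $(\omega_k)_{k\ge0}$ be a smooth partition of unity on $[0,\infty)$ with $\omega_k$ supported in $(k-1,k+1)$, and set

$$f_\theta=e^{-\theta}+(1-e^{-\theta})\sum_k\omega_k(\theta)\rho_k .$$

Since $\min_xf_\theta(x)=e^{-\theta}$, the parameter is identifiable and (H) holds. The Borel-Cantelli lemma gives (V). Each density is bounded above and below, $W(P_\theta,\mathcal C)\to0$, and (A.6) holds with $\vartheta_k=k$ because $k\ge m-1$ on $D_m$. The proofs of (2)-(4) used nothing else.

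**Proof of Theorem 2.2.** For (1), fix an outcome in $\Omega_0$ at which (1.2) holds but $\hat\theta_n\not\to\theta_0$. Some subsequence either converges to a point $\theta\ne\theta_0$ or diverges and produces a boundary pair. By (A.5), the upper limit of $S_n(P_{\hat\theta_n})$ along it is at most $-K(P_0,P_\theta)<0$ in the first case and $\int\psi(g,s)\,dP_0<0$ in the second. Both contradict (1.2).

For (2), put $\eta=\int s\,dx$. Let $v(x)$ be the continuous function obtained from $s(x)/g(x)$ as in (2.1). Put $z_j=g(x_j)(v(x_j)-\xi_j)_+$, and let $\tau_n$ spread the mass $z_j/N$ uniformly over $I_j\cap[0,1]$. Apply Lemma A.2 to $H(x,t)=x^ig(x)(v(x)-t)_+$ for $i=0,1,\ldots$. With the Glivenko-Cantelli theorem, this shows that the moments of $\tau_n$ converge a.s. to those of $sP_0$.

Let $\bar\tau_n$ be $\tau_n$ normalized to mass one, or $P_0$ if $\tau_n=0$. Then $Y_n=W(\bar\tau_n,sP_0/\eta)\to0$ a.s. Choose increasing integers $n_i$ with $\Pr(\sup_{n\ge n_i}Y_n>1/i)\le2^{-i}$. Put $r_n=1/i$ for $n_i\le n<n_{i+1}$, and $r_n=1$ for $n<n_1$. Then $Y_n\le r_n$ eventually, almost surely.

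Apply Lemma A.4 with these $r_n$, with $\mathcal C=\{sP_0/\eta\}$, and with $R_k$ uniform on $A_k^+$, where $a_k\le\eta2^{-k-2}$. Define

$$P_k=gP_0+\eta R_k,\qquad k\ge1.$$

The sets $A_k^+$ are disjoint and $f_k>1$ on $A_k^+$. Hence the laws $P_0,P_1,\ldots$ are distinct and $f_k\to g$ pointwise. The stated weak convergence follows from Lemma A.4(a).

The function $\log\sup_{k\ge1}f_k$ is integrable, since $\sum a_k\log(1/a_k)<\infty$. Therefore $\int\log\sup_{k\ge M}f_k\,dx\to\int\log g\,dx\le\log(1-\eta)<0$. Fix $M$ for which the integral is negative. The strong law, applied to $\log\sup_{k\ge M}f_k$ and to $\log f_1,\ldots,\log f_{M-1}$, gives $\limsup_n\sup_{k\ge1}L_n(k)<0$ a.s. This proves the assertion about ML.

As in the preceding proof, Lemma A.4(b) applies with $m=n$ and $R=\bar\tau_n$ for all large $n$, almost surely. It gives $k\in D_n$ such that, uniformly in $j$,

$$\frac{P_k(I_j)}{P_0(I_j)}\ge(1-o(1))\Big(g(x_j)+\frac{z_j}{\xi_j}\Big)=(1-o(1))\,g(x_j)\max\Big(1,\frac{v(x_j)}{\xi_j}\Big).$$

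Lemma A.2 with $H(x,t)=\log g(x)+\log^+(v(x)/t)$ now yields

$$\liminf_n\max_{k\in D_n}S_n(P_k)\ge\int\psi(g,s)\,dx\quad\text{a.s.}$$

If the integral is nonnegative, the maximizer over $D_n$ is a divergent asymptotic MPS estimator. If it is positive, every near-maximizer diverges, because (A.5) gives $\limsup_nS_n(P_k)\le0$ for each fixed $k$. ∎

**Proof of Theorem 3.1.** Fix an outcome in $\Omega_0$ at which (1.2) holds. Choose a subsequence $Q_k$ of the estimated laws along which the upper limit of the error is attained. We may assume that all $Q_k$ lie in one ball, with center $R$, and that $(Q_k-R)^+$ converges weakly to a measure $\sigma$ of mass at most $\eta$.

Put $g=R'$, $s=\sigma'$ and $t=d_{TV}(R,P_0)=\int(1-g)_+\,dP_0$. The limiting error is at most $\eta+t$. Apply Lemma A.3 with $\sigma_k$ equal to $(Q_k-R)^+$ plus the singular part of $R$. It gives $\int\psi(g,s)\,dP_0\ge0$.

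For $0<\epsilon<1$ let $g_\epsilon=(1-\epsilon)g+\epsilon$. Since $\psi$ is concave and $\psi(1,s)\ge0$, we also have $\int\psi(g_\epsilon,s)\,dP_0\ge0$. Pinsker's inequality for $(1-\epsilon)R+\epsilon P_0$, (A.3) and the Cauchy-Schwarz inequality give

$$2(1-\epsilon)^2t^2\le-\int\log g_\epsilon\,dP_0\le\int\sqrt{2s/g_\epsilon}\,dP_0\le\Big(2\eta\int g_\epsilon^{-1}dP_0\Big)^{1/2}.$$

Because $1/g_\epsilon\le1+(1-g)_+/\epsilon$, it follows that

$$t\le(\eta/2)^{1/4}\,\frac{(1+t/\epsilon)^{1/4}}{1-\epsilon}.\tag{A.8}$$

Taking $\epsilon=1/5$ and using $t\le1$ gives $t\le2(\eta/2)^{1/4}$. Insert this bound on the right of (A.8), and let $\eta\to0$ and then $\epsilon\to0$. This proves both upper bounds.

For the lower bound fix $0<\epsilon<1$. Choose a continuous $u:[0,1]\to[-1,1]$ with $u(1-x)=-u(x)$, $u\ge0$ on $[0,1/2]$, and $\int|u|\,dx\ge1-\epsilon$. Put

$$\delta=(1-\epsilon)(8\eta)^{1/4},\qquad g=1-\eta+\delta u,\qquad s\equiv\eta.$$

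As $\eta\to0$, a Taylor expansion and Lemma A.1 give

$$\int\psi(g,s)\,dx\ge-\frac{\delta^2}2+\sqrt{2\eta}+o(\sqrt\eta)=\{1-(1-\epsilon)^2+o(1)\}\sqrt{2\eta},$$

which is positive for small $\eta$. Take the model of Theorem 2.2(2). It is covered by two balls of radius $\eta$, centered at $P_0$ and $Q=(1+\delta u)P_0$. Every near-maximizer diverges, so its cdf converges uniformly to $F_Q$. Finally,

$$F_Q(1/2)-\frac12\ge\frac{(1-\epsilon)\delta}2=(1-\epsilon)^2(\eta/2)^{1/4},$$

and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 3.2.** Suppose that some asymptotic MPS estimator is not strongly consistent. At some outcome in $\Omega_0$ there are then $\delta>0$, $n_k\to\infty$ and $\theta_k$ such that $d(\theta_k,\theta_0)\ge\delta$ and $\liminf_kS_{n_k}(Q_k)\ge0$, where $Q_k=P_{\theta_k}$. From now on $(\theta_k)$ is a fixed, nonrandom sequence. We shall construct an asymptotic ML estimator with values in it.

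Put $p_k=f_{\theta_k}/f_{\theta_0}$. After passing to a diagonal subsequence, we may assume that

- $Q_k\to Q$ weakly;
- $(Q_k-MP_0)^+\to\sigma^M$ weakly for each integer $M\ge1$;
- $1\{p_k>c\}\to b_c$ in the weak-star topology of $L^\infty(P_0)$ for each rational $c>0$.

Define $G(x)=\sup\{c:b_c(x)>0\}\in[0,\infty]$, with $\sup\emptyset=0$. We first show that

$$\int\log^-G\,dP_0<\infty,\qquad\int\log G\,dP_0\ge0.\tag{A.9}$$

The measures $\sigma^M$ decrease to a measure $\sigma^\infty$. It is the weak limit of $(Q_{k_M}-MP_0)^+$ if $k_M$ grows fast enough. The latter measure is dominated by the restriction of $Q_{k_M}$ to $\{f_{\theta_{k_M}}>Mf_{\theta_0}\}$, a set of $P_0$-probability at most $1/M$. By (R), $\sigma^\infty$ is singular. Hence $s_M=(\sigma^M)'$ decreases to zero $P_0$-a.e.

For each rational $c>0$, $P_0(p_k>c>G)\to\int_{\{G<c\}}b_c\,dP_0=0$. Applying this on finite grids of values of $c$ shows that $(p_k\wedge M-G)_+\to0$ in probability, and hence in $L^1(P_0)$. Now

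$$Q_k\le(G\wedge M)P_0+(p_k\wedge M-G)_+P_0+(Q_k-MP_0)^+.$$

Lemma A.3, at the chosen outcome, gives

$$\int\psi(G\wedge M,s_M)\,dP_0\ge0\quad\text{for every }M.\tag{A.10}$$

Taking weak limits in the same inequality gives $Q'\le G+s_M$ for every $M$, so $Q'\le G$. Lemma A.3 with $g=0$ and $\sigma_k=Q_k$ gives $\int\log Q'\,dP_0\ge-\gamma$. Thus $\log^-Q'$, and with it $\log^-G$, is integrable.

If $\log^+G$ is not integrable, (A.9) is proved. Otherwise $\psi(G,s_M)$ decreases to $\log G$ and is bounded above by the integrable function $\gamma+\log(G+s_1)$. Then (A.9) follows from (A.10) by monotone convergence.

Next we show that, for all $n$ and $M$,

$$\sup_k\prod_{i=1}^np_k(X_i)\ge\prod_{i=1}^n(G(X_i)\wedge M)\quad\text{a.s.}\tag{A.11}$$

Fix positive rationals $c_1,\ldots,c_n$. The functions $\prod_i1\{p_k(y_i)>c_i\}$ converge weak-star in $L^\infty(P_0^n)$ to $\prod_ib_{c_i}(y_i)$. Indeed, they are uniformly bounded and converge against product functions, which span a dense subspace of $L^1(P_0^n)$. Consequently $\prod_ib_{c_i}(y_i)=0$ a.e. on the set where all these functions vanish.

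There are only countably many choices of $(c_i)$. So, almost surely, whenever $b_{c_i}(X_i)>0$ for all $i$, a single index $k$ has $p_k(X_i)>c_i$ for all $i$. The definition of $G$ now gives (A.11).

By (A.11) and the strong law, $\liminf_n\sup_kL_n(\theta_k)\ge\int\log(G\wedge M)\,dP_0$ a.s. for every $M$. By (A.9), this lower limit is nonnegative. Let $\tilde\theta_n$ be the first $\theta_k$ for which

$$L_n(\theta_k)\ge\min\{0,\sup_lL_n(\theta_l)\}-1/n.$$

Then $\tilde\theta_n$ is an asymptotic ML estimator, and $d(\tilde\theta_n,\theta_0)\ge\delta$ for all $n$. This contradicts the hypothesis. ∎
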